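# Minimax Distributed Estimation for $\ell_0$-Constrained Quantile Regression with Heavy-Tailed, Ill-Conditioned Designs

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine the minimax error of sparse quantile regression under a bound on the population Hessian, for every coordinatewise moment condition between a finite mean and a finite variance. We attain it with a distributed hard thresholding method. With $N$ observations, sparsity $s$, dimension $d$ and $q\in[1,2]$ moments, the error at confidence $1-\alpha$ has order $\sqrt s\,\{\log(8d/(s\alpha))/N\}^{1-1/q}$. The bound has no remainder term and depends on neither the number $m$ of machines nor the condition number $\kappa$ of the Hessian. The thresholding level may equal the true sparsity, and $O(\sqrt\kappa\log m)$ communication rounds suffice. This improves a theorem of Zhao and Lian, which needs sub-Gaussian predictors, a thresholding level inflated by a factor of order $\kappa^2$, and fewer than $\sqrt N$ machines to reach the centralized rate.

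**Keywords:** distributed estimation; hard thresholding; heavy tails; $\ell_0$ constraint; minimax rate; quantile regression

**MSC:** 62F10; 62C20

## 1. Introduction

Quantile regression [1] describes the conditional distribution of a response without moment conditions on the noise. When only a few of many predictors matter, an $\ell_0$ constraint fixes the size of the fitted model. Iterative hard thresholding (IHT) is the standard algorithm for such a constraint. It was analyzed for smooth losses in [2] and for the check loss in [3].

Zhao and Lian [4] combined IHT with the surrogate loss of [5] to handle $N=mn$ observations stored on $m$ machines. Their main theorem bounds the estimation error by

$$
C\left(\frac{s^{5/2}\log^{3/2}(d\vee n)}{n}+\sqrt{\frac{s\log(d\vee n)}{N}}\right),\tag{1}
$$

where $s$ is the thresholding level. The first term does not decrease as machines are added, and the second dominates only if $m\lesssim\sqrt N/(s^2\log(d\vee n))$. The level $s$ must exceed the true sparsity by a factor $(\kappa-1)^2/4$, so the second term also carries a factor of order $\kappa$. Finally, the predictors must be sub-Gaussian.

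### *Literature Review on Distributed Estimation and Our Contribution*

The $\ell_1$-penalized methods of [6–8] allow more machines by smoothing. They rely on light-tailed predictors, a regular conditional density and a large local sample. Chang et al. [9] aggregate debiased local estimates by voting. The closest recent IHT result, due to Yang, Shi and Zhu [10], gives the centralized rate over a network. It assumes sub-Gaussian predictors, a bounded density, the same inflation of $s$, and $n\gtrsim ms\log(dm)$. They remark that sample splitting would relax the last condition at the cost of a factor $\log N$. On one machine, Shen et al. [11] obtain the rate $\sqrt{s\log(2d/s)/N}$ for Gaussian designs, again with an inflated $s$.

For heavy-tailed designs on one machine, robust gradient methods reach $\sqrt{s\log d/N}$ when the gradient has finite variance [12,13]; see [14] for recent work on linear regression. Xu et al. [15] give upper bounds for a truncated check loss under infinite variance. The exponent $1-1/q$ is familiar from mean estimation [16] and from regression with heavy-tailed noise [17]. These works leave the following question open.

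> Under the Hessian condition of [4], what is the smallest achievable error, and can it be reached with any number of machines?

We answer it with two results.

1. **Upper bound.** A distributed $s$-sparse estimator has error at most an absolute constant times an explicit quantity $\Delta_N$, under any moment condition between the first and the second. No local sample size is required. The number of rounds is $O(\sqrt\kappa\log m)$, whatever $s$ and $d$ are.
2. **Lower bound.** No estimator improves on $\Delta_N$, even with all the data in one place. The bounds match in the sample size, sparsity, dimension, confidence, curvature and tail parameters.

To our knowledge this rate was not known even for $m=1$.

The method builds on several earlier ideas. Stages with shrinking balls and shrinking $\ell_1$ penalties come from [18]. Hard thresholding between stages of mirror descent comes from [19]. It was accelerated in [20], with an iteration count that grows with $s$ and $\log d$. We also use the accelerated scheme of Lan [21], the signed simplex of [22], an exponential moment argument in the style of Catoni [23], and the sparse decomposition of Cai and Zhang [24]. Our algorithmic contribution is to give two proximal terms separate tasks. A Euclidean term absorbs the curvature and an entropy term absorbs the noise. This keeps $s$ and $d$ out of the number of rounds and keeps $\kappa$ out of the error.

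Section 2 describes the estimator and Section 3 states the results. Section 4 gives examples and Section 5 concludes. The proofs are in Appendices A and B.

## 2. Background and Methodology

We first fix the model and then construct the estimator.

### *2.1. Quantile Regression with $\ell_0$ Constraint*

We observe $N$ independent copies of $(\mathbf x,y)\in\mathbb R^d\times\mathbb R$, where

$$
y=\mathbf x^{\mathrm T}\boldsymbol\theta_0+\epsilon,\qquad P(\epsilon\le0\mid\mathbf x)=\tau\in(0,1).\tag{2}
$$

The noise has conditional density $f(\cdot|\mathbf x)$ and distribution function $F(\cdot|\mathbf x)$. The vector $\boldsymbol\theta_0$ has $s_0$ nonzero entries, and $s$ is a known positive integer with $s_0\le s\le d$. We write $\|\cdot\|$ for the Euclidean norm and $P_s(\boldsymbol\theta)$ for a nearest $s$-sparse vector to $\boldsymbol\theta$.

With the check loss $\rho_\tau(u)=u(\tau-I\{u\le0\})$, the excess risk and its gradient are

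$$
\mathcal L(\boldsymbol\theta)=E[\rho_\tau(y-\mathbf x^{\mathrm T}\boldsymbol\theta)-\rho_\tau(\epsilon)],\qquad
\nabla\mathcal L(\boldsymbol\theta)=E[\mathbf x(I\{y\le\mathbf x^{\mathrm T}\boldsymbol\theta\}-\tau)].
$$

The Hessian at $\boldsymbol\theta_0+\mathbf v$ is $H(\mathbf v)=E[f(\mathbf x^{\mathrm T}\mathbf v|\mathbf x)\mathbf x\mathbf x^{\mathrm T}]$. As in [4], the algorithm uses lower and upper bounds $C_1$ and $C_2$ on its sparse eigenvalues. We put $\kappa=C_2/C_1$.

### *2.2. Distributed Estimation*

Each of $m$ machines holds $n=N/m$ observations, and machine 1 is the central machine. We list the observations machine by machine, starting with machine 1. The algorithm reads this list in consecutive batches and uses each observation at most once.

The input includes an $s$-sparse initial value $\boldsymbol\theta^{(0)}$, independent of the listed observations, and a radius $R$ with $\|\boldsymbol\theta^{(0)}-\boldsymbol\theta_0\|\le R$. For $\alpha\in(0,1)$ set

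$$
\Lambda=\log\frac{8d}{s\alpha},\quad c_0=2^{18},\quad K=\lceil c_0\sqrt\kappa\,\rceil,\quad
\gamma_i=\frac{2i}{K(K+1)},\quad \Gamma_i=\sum_{l\le i}\gamma_l .
$$

Thus $\Gamma_0=0$ and $\Gamma_K=1$. There are $T$ stages, each with $K$ iterations. Stage $t$ has center $\mathbf c=\boldsymbol\theta^{(t-1)}$ and parameters

$$
\begin{gathered}
r=2^{1-t}R,\qquad M=2^{t-T-3}N,\qquad \Lambda_t=\Lambda+T-t,\qquad A=\sqrt{2s}\,r,\\
b=\frac{4C_1rM}{c_0\sqrt s\,\Lambda_t},\qquad \lambda=\frac{Ab}{M},\qquad \nu=\frac{C_1r}{80\sqrt s}.
\end{gathered}\tag{3}
$$

Here $r$ bounds the current error, $M$ is the expected number of observations read in the stage, and $b$ is a clipping level.

For a probability vector $\pi=(\pi^+,\pi^-)\in\mathbb R^{2d}$, let $\mathbf z(\pi)=\mathbf c+A(\pi^+-\pi^-)$. Let $\mathcal D$ be the convex set of probability vectors with $\|\mathbf z(\pi)-\mathbf c\|\le r$. The proximal term is

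$$
V(\pi,\pi')=\frac{4C_2}{K^2}\|\mathbf z(\pi)-\mathbf z(\pi')\|^2+\lambda\,\mathrm{KL}(\pi\|\pi'),
$$

where $\mathrm{KL}(\pi\|\pi')=\sum_l\pi_l\log(\pi_l/\pi'_l)$. The map $\mathrm{clip}_b$ projects each coordinate onto $[-b,b]$.

**Algorithm 1.** Distributed estimation using accelerated hard thresholding

For $t=1,\dots,T$:

1. Compute (3). Let $\pi_0$ be uniform and set $\mathbf z_0=\bar{\boldsymbol\theta}_0=\mathbf c$.
2. For $i=1,\dots,K$:
   - Machine 1 sets $\mathbf w_i=(\Gamma_{i-1}\bar{\boldsymbol\theta}_{i-1}+\gamma_i\mathbf z_{i-1})/\Gamma_i$. It draws an independent Poisson number with mean $M\gamma_i$. The batch $\mathcal B_i$ consists of that many next unread observations.
   - The machines holding $\mathcal B_i$ receive $\mathbf w_i$ and return their parts of
$$
\mathbf g_i=\frac1M\sum_{(\mathbf x,y)\in\mathcal B_i}\mathrm{clip}_b\big(\mathbf x(I\{y\le\mathbf x^{\mathrm T}\mathbf w_i\}-\tau)\big).
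$$
   - Machine 1 computes
$$
\pi_i=\arg\min_{\pi\in\mathcal D}\big\{\mathbf g_i^{\mathrm T}\mathbf z(\pi)+\gamma_i\nu\|\mathbf z(\pi)\|_1+V(\pi,\pi_{i-1})\big\},\tag{4}
$$
and sets $\mathbf z_i=\mathbf z(\pi_i)$ and $\bar{\boldsymbol\theta}_i=(\Gamma_{i-1}\bar{\boldsymbol\theta}_{i-1}+\gamma_i\mathbf z_i)/\Gamma_i$.
3. Set $\boldsymbol\theta^{(t)}=P_s(\bar{\boldsymbol\theta}_K)$.

Output $\boldsymbol\theta^{(T)}$. If the list runs out earlier, output the current center.

**Remark 1.** *Problem (4) is a convex program in $2d$ variables, which we treat as solved exactly. An iteration counts as a communication round only if its batch contains an observation outside machine 1. Poisson batch sizes avoid rounding, so we need no condition relating $N$ to $K$. Equal local sample sizes are not essential. If machine 1 holds $n$ observations and the rest are divided arbitrarily, $\log_2m$ below becomes $\log_2(N/n)$.*

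## 3. Main Results

We call $\varphi:[0,\infty)\to[0,\infty)$ a *moment function* if $\varphi(0)=0$, $\varphi(1)=1$, $\varphi(u)/u$ is nondecreasing and $\varphi(u)/u^2$ is nonincreasing. Such a function is an increasing bijection. The main examples are $\varphi(u)=u^q$ with $1\le q\le2$. We use two assumptions.

**(B1)** For some integer $k\ge s_0+\max\{1,\kappa-1\}s$, we have $0<C_1\le\mathbf a^{\mathrm T}H(\mathbf v)\mathbf a\le C_2$ for all $\|\mathbf v\|\le2R$ and all $k$-sparse unit vectors $\mathbf a$. The value $k>d$ is allowed.

**(B2)** For a moment function $\varphi$ and some $\sigma>0$, we have $\max_jE\varphi(|x_j|/\sigma)\le1$.

Assumption (B1) concerns only an average of the conditional density, which need not be bounded or continuous. Assumption (B2) concerns only the marginal laws of the predictors. Define

$$
\omega(p)=p\,\varphi^{-1}(1/p),\qquad
\Delta_N=\frac{\sigma\sqrt s}{C_1}\,\omega\!\left(\frac{\Lambda}{N}\right).
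$$

For $\varphi(u)=u^q$ we have $\omega(p)=p^{1-1/q}$.

**Theorem 1.** *Assume (B1) and (B2), and let $T$ be the smallest nonnegative integer with $2^{-T}R\le c_0\Delta_N$. For all $m,n\ge1$, the following hold together with probability at least $1-\alpha$.*

*(i) $\|\boldsymbol\theta^{(t)}-\boldsymbol\theta_0\|\le2^{-t}R$ for every $t\le T$. In particular, the $s$-sparse output satisfies*

$$
\|\boldsymbol\theta^{(T)}-\boldsymbol\theta_0\|\le\min\{R,\ c_0\Delta_N\}.
$$

*(ii) There are at most $K\lceil\log_2m\rceil$ communication rounds. Over the whole run, the workers together send at most $m+K\lceil\log_2m\rceil$ vectors of length $d$.*

**Remark 2.** *We compare with Theorem 1 of [4], writing $s'$ for the thresholding level there. Its contraction condition forces $s'\ge\max\{1,(\kappa-1)^2/4\}s_0$. Its assumption (A1) gives the bounds in (B1) with $k=2s'+s_0$ on a ball of radius at least one. Since $2\max\{1,(\kappa-1)^2/4\}\ge\max\{1,\kappa-1\}$, assumption (B1) holds with $R=1/2$ for every $s$ with*

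$$
s_0\le s\le s'/\max\{1,(\kappa-1)^2/4\}.
$$

*The sub-Gaussian assumption $Ee^{ax_j}\le e^{C_3a^2}$ of [4] gives (B2) with $\varphi(u)=u^2$ and $\sigma^2=2C_3$. For $s=s_0$, the bound (1) is therefore replaced by*

$$
\frac{c_0\sigma}{C_1}\sqrt{\frac{s_0\log(8d/(s_0\alpha))}{N}} .
$$

*The first term of (1), the restriction on $m$ and the inflation of the sparsity all disappear. For fixed $\kappa$, the number of transmitted vectors also falls from order $m\log N$ to order $m$.*

**Remark 3.** *The initial value need not be consistent. One may take $\boldsymbol\theta^{(0)}=\mathbf 0$ if $\|\boldsymbol\theta_0\|\le R$. A local initial estimator, as in [4], can be computed on half of the data of machine 1 and that half removed from the list, which changes only constants. In Remark 2 it needs accuracy $1/2$, whereas the accuracy assumed in [4] tends to zero whenever (1) does.*

The next theorem shows that the error bound cannot be improved. Let $\mathcal P$ be the class of laws satisfying (2) and (B2), with $\|\boldsymbol\theta_0\|_0\le s$, $\|\boldsymbol\theta_0\|\le R$, and $C_1\mathbf I\preceq H(\mathbf v)\preceq C_2\mathbf I$ for $\|\mathbf v\|\le2R$. Theorem 1 applies to every member of $\mathcal P$ with $\boldsymbol\theta^{(0)}=\mathbf 0$. Write $\bar\tau=\tau(1-\tau)$.

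**Theorem 2.** *Suppose that $C_2\ge4C_1$, $C_1R\le\bar\tau\sigma/180$ and $\alpha\le1/4$. For every moment function $\varphi$, all $1\le s\le d$, all $N\ge1$, and every estimator $\widehat{\boldsymbol\theta}$ based on the whole sample,*

$$
\sup_{P\in\mathcal P}P\left(\|\widehat{\boldsymbol\theta}-\boldsymbol\theta_0\|\ge\frac{\bar\tau}{4800}\min\{R,\Delta_N\}\right)\ge\alpha .
$$

**Remark 4.** *For fixed $\tau$, the minimax error is thus of order $\min\{R,\Delta_N\}$, uniformly in $m$ and in $\kappa\ge4$. The condition on $C_1R$ restricts only a constant, because (B1) and (B2) already imply $C_1R\le2\sigma$ (see Appendix A). The lower bound uses conditional densities that vanish near the quantile for some $\mathbf x$. Both (B1) and the assumption of [4] permit this. We make no claim about the smaller class with a pointwise lower bound on the density.*

The method also handles machines with different data distributions, a case left open in [4].

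**Corollary 1.** *Let the machines hold independent samples, machine $l$ having $n_l\ge2(\Lambda+\log m)$ i.i.d. observations from a law $P_l$. Put $N=\sum_ln_l$, and assume (2), (B1) and (B2) only for the mixture $\sum_l(n_l/N)P_l$. In iteration $i$, let machine $l$ read an independent Poisson number of observations with mean $M\gamma_in_l/N$. Then Theorem 1(i) holds with probability at least $1-\alpha$, with at most $K\log_2N$ rounds.*

In particular, the Hessian of every individual machine may be singular.

## 4. Examples

Table 1 evaluates the minimax error for several moment functions. The entries follow from Theorems 1 and 2; we report no simulations.

**Table 1.** Order of $C_1\Delta_N/(\sigma\sqrt s)$, where $p=\Lambda/N\le1$ and $\log_+u=\max\{\log u,0\}$.

| $\varphi(u)$ | Order of $\omega(p)$ |
|---|---|
| $u^2$ | $\sqrt p$ |
| $u^2/(1+\log_+u)$ | $\sqrt{p\log(e/p)}$ |
| $u^q$, $1<q<2$ | $p^{1-1/q}$ |
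| $u(1+\log_+u)$ | $1/\log(e/p)$ |
| $u$ | $1$ |

The ratio $\omega(p)/\sqrt p$ stays bounded as $p\to0$ exactly when $\varphi(u)/u^2$ stays away from zero. Among the conditions (B2), bounded variances are therefore necessary and sufficient for the root-$N$ rate. At the other end, bounded first moments do not allow uniformly consistent estimation.

To see the effect of the number of machines, take sub-Gaussian predictors, fixed $s$ and $\kappa$, a dimension polynomial in $N$, and $m=N^{3/4}$. Up to logarithms, (1) gives $N^{-1/4}$ and Theorem 1 gives $N^{-1/2}$. The latter rate persists with one observation per machine.

## 5. Conclusions

Under the Hessian condition, the minimax error of $\ell_0$-constrained quantile regression is governed by the lower curvature bound and the marginal tails of the predictors. The number of machines and the upper curvature bound affect only the communication and computation in our guarantee.

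Some limitations remain. The algorithm needs $s$, $R$, $C_1$ and $C_2$, and it uses $\varphi$ and $\sigma$ to choose $T$. The numerical constants were chosen to keep the proofs short and are too large for practical tuning. We do not prove that $\sqrt\kappa\log m$ rounds are necessary. With a smooth density, light tails and large local samples, methods such as [7] can use fewer.

## Appendix A. Proof of Theorem 1

Since $u\le1+\varphi(u)$, assumption (B2) gives $E|x_j|\le2\sigma$. Hence

$$
\mathcal L(\boldsymbol\theta)=E\int_0^{\mathbf x^{\mathrm T}(\boldsymbol\theta-\boldsymbol\theta_0)}(F(u|\mathbf x)-\tau)\,du
$$

is finite and convex, with $\mathcal L(\boldsymbol\theta_0)=0$ and $\nabla\mathcal L(\boldsymbol\theta_0)=\mathbf 0$. If $\boldsymbol\theta$ and $\boldsymbol\theta+\mathbf v$ lie within $2R$ of $\boldsymbol\theta_0$, Tonelli's theorem gives

$$
\mathcal L(\boldsymbol\theta+\mathbf v)-\mathcal L(\boldsymbol\theta)-\nabla\mathcal L(\boldsymbol\theta)^{\mathrm T}\mathbf v=\tfrac12\mathbf v^{\mathrm T}\bar H\mathbf v,\tag{A1}
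$$

where $\bar H=2\int_0^1(1-u)H(\boldsymbol\theta-\boldsymbol\theta_0+u\mathbf v)\,du$. This matrix is positive semidefinite and satisfies the bounds in (B1). The first lemma extends these bounds to vectors that are not sparse. Let $S$ be the support of $\boldsymbol\theta_0$.

**Lemma A1.** *Let $\bar H$ be positive semidefinite and satisfy the bounds in (B1). Let $\mathbf v\in\mathbb R^d$ and $\beta=\|\mathbf v_{S^c}\|_1/\sqrt s$.*

*(i) $\mathbf v^{\mathrm T}\bar H\mathbf v\le2C_2(\|\mathbf v\|^2+\|\mathbf v\|_1^2/k)$.*

*(ii) There is a set $J\supseteq S$ with $\|\mathbf v_{J^c}\|\le\beta$ and $\|\mathbf v_J\|^2\le\frac{4}{3C_1}\mathbf v^{\mathrm T}\bar H\mathbf v+\frac49\beta^2$.*

**Proof.** (i) Split $\mathbf v$ into blocks of $k$ coordinates in order of decreasing magnitude. Each block after the first has Euclidean norm at most $k^{-1/2}$ times the $\ell_1$ norm of the preceding block. The triangle inequality gives $\|\bar H^{1/2}\mathbf v\|\le\sqrt{C_2}(\|\mathbf v\|+\|\mathbf v\|_1/\sqrt k)$. Now square.

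(ii) If $\beta=0$, take $J=S$. Otherwise put $k'=k-s_0$ and $a=\|\mathbf v_{S^c}\|_1/k'$, and let $J=S\cup\{j:|v_j|>a\}$. Write $l=|J\setminus S|$ and $\mathbf u=\mathbf v_J$. The numbers $|v_j|/a$, $j\notin J$, lie in $[0,1]$ and sum to at most $k'-l$.

Place half-open intervals of these lengths end to end, starting at zero. Select $j$ if its interval meets $U+\mathbb Z$, where $U$ is uniform on $[0,1)$. Let $\mathbf W$ have entry $a\,\mathrm{sign}(v_j)$ at the selected indices and zero elsewhere. Then $\mathbf W$ has at most $k'-l$ nonzero entries, $E\mathbf W=\mathbf v_{J^c}$, and

$$
\|\mathbf v_{J^c}\|^2\le E\|\mathbf W\|^2\le a^2k'=s\beta^2/k'\le\beta^2 .
$$

The vectors $\mathbf u$ and $\mathbf W$ have disjoint supports with at most $k$ indices in total. On these indices, $\bar H-C_1\mathbf I$ has eigenvalues in $[0,C_2-C_1]$. Put $X=\mathbf u^{\mathrm T}(\bar H-C_1\mathbf I)\mathbf u\ge0$. The Cauchy–Schwarz inequality and $k'\ge(\kappa-1)s$ give

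$$
|\mathbf u^{\mathrm T}\bar H\mathbf v_{J^c}|=|E\,\mathbf u^{\mathrm T}(\bar H-C_1\mathbf I)\mathbf W|\le\sqrt{X(C_2-C_1)s\beta^2/k'}\le\beta\sqrt{C_1X}.
$$

Expanding $(\mathbf v-\mathbf u/2)^{\mathrm T}\bar H(\mathbf v-\mathbf u/2)\ge0$, we obtain

$$
\begin{aligned}
\mathbf v^{\mathrm T}\bar H\mathbf v&\ge\tfrac34\mathbf u^{\mathrm T}\bar H\mathbf u+\mathbf u^{\mathrm T}\bar H\mathbf v_{J^c}\\
&\ge\tfrac34C_1\|\mathbf u\|^2+\tfrac34X-\beta\sqrt{C_1X}
\ \ge\ \tfrac34C_1\|\mathbf u\|^2-\tfrac13C_1\beta^2 .\qquad\square
\end{aligned}
$$

For the analysis, extend the list of observations to an infinite i.i.d. sequence. We bound the probability that the extension is used at the end. Given the past, each batch then consists of a Poisson number of fresh independent observations.

**Lemma A2.** *Condition on the history before stage $t$. Suppose that $\|\mathbf c-\boldsymbol\theta_0\|\le r$ and $\varphi(b/\sigma)\ge M/\Lambda_t$. Then $\|\boldsymbol\theta^{(t)}-\boldsymbol\theta_0\|\le r/2$ with probability at least $1-2e^{-\Lambda_t}$.*

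**Proof.** All of $\mathbf z_i$, $\mathbf w_i$ and $\bar{\boldsymbol\theta}_i$ lie within $r$ of $\mathbf c$, and hence within $2R$ of $\boldsymbol\theta_0$. Define

$$
\Phi(\boldsymbol\theta)=\mathcal L(\boldsymbol\theta)+\nu(\|\boldsymbol\theta\|_1-\|\boldsymbol\theta_0\|_1).
$$

*Step 1: representing $\boldsymbol\theta_0$.* The vector $\boldsymbol\theta_0-\mathbf c$ is $2s$-sparse, so its $\ell_1$ norm is at most $A$. Form a probability vector $\pi_*$ by taking the positive and negative parts of $(\boldsymbol\theta_0-\mathbf c)/A$ and spreading the remaining mass evenly over all $2d$ entries. Then $\mathbf z(\pi_*)=\boldsymbol\theta_0$, so $\pi_*\in\mathcal D$. Also $\|\pi_*\|\le(2s)^{-1/2}+(2d)^{-1/2}\le\sqrt{2/s}$. By Jensen's inequality,

$$
\mathrm{KL}(\pi_*\|\pi_0)\le\log(2d\|\pi_*\|^2)\le\log(4d/s)\le\Lambda_t .
$$

Consequently,

$$
V(\pi_*,\pi_0)\le4C_2r^2/K^2+\lambda\Lambda_t.\tag{A2}
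$$

*Step 2: one iteration.* We have

$$
\bar{\boldsymbol\theta}_i-\mathbf w_i=\frac{\gamma_i}{\Gamma_i}(\mathbf z_i-\mathbf z_{i-1}),\qquad \frac{\gamma_i^2}{\Gamma_i}\le\frac4{K^2},\qquad \|\mathbf z_i-\mathbf z_{i-1}\|_1\le2A .
$$

Let $L_i(\boldsymbol\theta)=\mathcal L(\mathbf w_i)+\nabla\mathcal L(\mathbf w_i)^{\mathrm T}(\boldsymbol\theta-\mathbf w_i)$. By (A1) and Lemma A1(i),

$$
\Gamma_i\mathcal L(\bar{\boldsymbol\theta}_i)\le\Gamma_{i-1}L_i(\bar{\boldsymbol\theta}_{i-1})+\gamma_iL_i(\mathbf z_i)+\frac{4C_2}{K^2}\Big(\|\mathbf z_i-\mathbf z_{i-1}\|^2+\frac{4A^2}{k}\Big).
$$

Convexity gives $L_i(\bar{\boldsymbol\theta}_{i-1})\le\mathcal L(\bar{\boldsymbol\theta}_{i-1})$ and $L_i(\boldsymbol\theta_0)\le0$. Using also the convexity of the $\ell_1$ norm,

$$
\begin{aligned}
\Gamma_i\Phi(\bar{\boldsymbol\theta}_i)-\Gamma_{i-1}\Phi(\bar{\boldsymbol\theta}_{i-1})\le{}&\gamma_i\nabla\mathcal L(\mathbf w_i)^{\mathrm T}(\mathbf z_i-\boldsymbol\theta_0)+\gamma_i\nu(\|\mathbf z_i\|_1-\|\boldsymbol\theta_0\|_1)\\
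&+\frac{4C_2}{K^2}\|\mathbf z_i-\mathbf z_{i-1}\|^2+\frac{16C_2A^2}{kK^2}.
\end{aligned}\tag{A3}
$$

The function $V$ is a Bregman divergence. The minimizer in (4) has positive entries, because $\pi_0\in\mathcal D$ and $u\log u$ has slope $-\infty$ at zero. Its first-order optimality condition, tested at $\pi_*$, gives

$$
\mathbf g_i^{\mathrm T}(\mathbf z_i-\boldsymbol\theta_0)+\gamma_i\nu(\|\mathbf z_i\|_1-\|\boldsymbol\theta_0\|_1)+V(\pi_i,\pi_{i-1})\le V(\pi_*,\pi_{i-1})-V(\pi_*,\pi_i).\tag{A4}
$$

Put $\boldsymbol\zeta_i=(M/b)(\mathbf g_i-\gamma_i\nabla\mathcal L(\mathbf w_i))$ and $\boldsymbol\xi_i=(\boldsymbol\zeta_i,-\boldsymbol\zeta_i)\in\mathbb R^{2d}$. Since $\lambda=Ab/M$,

$$
(\mathbf g_i-\gamma_i\nabla\mathcal L(\mathbf w_i))^{\mathrm T}(\boldsymbol\theta_0-\mathbf z_i)=\lambda\boldsymbol\xi_i^{\mathrm T}(\pi_*-\pi_i).
$$

Combining (A3) with (A4) and summing over $i$ yields

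$$
\Phi(\bar{\boldsymbol\theta}_K)\le V(\pi_*,\pi_0)+\frac{16C_2A^2}{kK}+\lambda\sum_{i=1}^K\big\{\boldsymbol\xi_i^{\mathrm T}(\pi_*-\pi_i)-\mathrm{KL}(\pi_i\|\pi_{i-1})\big\}.\tag{A5}
$$

*Step 3: the noise.* Checking $|u|\le1$, $u>1$ and $u<-1$ separately shows that

$$
e^{\mathrm{clip}_1(u)}\le1+u+\min\{u^2,|u|\}.
$$

The two monotonicity properties of $\varphi$ give

$$
\min\{x_j^2/b^2,\ |x_j|/b\}\le\varphi(|x_j|/\sigma)/\varphi(b/\sigma).
$$

Let $E_i$ denote expectation given everything before the size of $\mathcal B_i$ is drawn. Each coordinate $\xi_{il}$ corresponds to a variable $U=\pm x_j(I\{y\le\mathbf x^{\mathrm T}\mathbf w_i\}-\tau)/b$, and $|U|\le|x_j|/b$. The formula for the exponential moment of a Poisson sum gives

$$
E_ie^{\pm\xi_{il}}=\exp\Big\{M\gamma_iE_i\big[e^{\mathrm{clip}_1(\pm U)}-1\mp U\big]\Big\}\le\exp\Big\{\frac{M\gamma_i}{\varphi(b/\sigma)}\Big\}\le e^{\gamma_i\Lambda_t}.
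$$

Define $X_i=\sum_l\pi_{*,l}e^{\xi_{il}}$ and $Y_i=\sum_l\pi_{i-1,l}e^{-\xi_{il}}$. Jensen's inequality gives

$$
\boldsymbol\xi_i^{\mathrm T}\pi_*\le\log X_i,\qquad -\boldsymbol\xi_i^{\mathrm T}\pi_i-\mathrm{KL}(\pi_i\|\pi_{i-1})\le\log Y_i .
$$

The weights $\pi_*$ and $\pi_{i-1}$ are fixed under $E_i$, so $E_iX_i$ and $E_iY_i$ are at most $e^{\gamma_i\Lambda_t}$. Hence $\prod_iX_i$ and $\prod_iY_i$ each have expectation at most $e^{\Lambda_t}$. By Markov's inequality, both are at most $e^{2\Lambda_t}$ with probability at least $1-2e^{-\Lambda_t}$. On this event the sum in (A5) is at most $4\Lambda_t$.

Now use (A2) together with $K\ge c_0\sqrt\kappa$, $k\ge\kappa s/2$ and $\lambda\Lambda_t=4\sqrt2\,C_1r^2/c_0$. With $h=r/80$, we obtain

$$
\Phi(\bar{\boldsymbol\theta}_K)\le C_1r^2\Big(\frac4{c_0^2}+\frac{64}{c_0}+\frac{20\sqrt2}{c_0}\Big)\le3C_1h^2.\tag{A6}
$$

*Step 4: thresholding.* Let $\mathbf v=\bar{\boldsymbol\theta}_K-\boldsymbol\theta_0$ and $\chi=\{\mathcal L(\bar{\boldsymbol\theta}_K)/C_1\}^{1/2}$. By (A1) at $\boldsymbol\theta_0$ and Lemma A1(ii), we have $\|\mathbf v_J\|\le2\chi+2\beta/3$. Therefore

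$$
\|\bar{\boldsymbol\theta}_K\|_1-\|\boldsymbol\theta_0\|_1\ge\|\mathbf v_{S^c}\|_1-\|\mathbf v_S\|_1\ge\sqrt s\,(\beta/3-2\chi).
$$

Since $\nu=C_1h/\sqrt s$, inequality (A6) implies $(\chi-h)^2+h\beta/3\le4h^2$. Thus $\chi\le3h$ and $\beta\le12h$, and

$$
\|\mathbf v\|\le\sqrt{14^2+12^2}\,h\le r/4 .
$$

Because $\boldsymbol\theta_0$ is $s$-sparse, $\|P_s(\bar{\boldsymbol\theta}_K)-\bar{\boldsymbol\theta}_K\|\le\|\mathbf v\|$. It follows that $\|\boldsymbol\theta^{(t)}-\boldsymbol\theta_0\|\le2\|\mathbf v\|\le r/2$. $\square$

**Proof of Theorem 1.** The case $T=0$ is immediate, so let $T\ge1$. With $u=\varphi^{-1}(1/p)$ we have $\omega(p)=u/\varphi(u)$ and $\omega(p)/\sqrt p=u/\sqrt{\varphi(u)}$. Hence $\omega$ is nondecreasing, $\omega(p)/\sqrt p$ is nonincreasing, and $\omega(1)=1$.

We first check the clipping level. In stage $t$, put $j=T-t$. The minimality of $T$ gives $r>2^jc_0\Delta_N$. Since $\Lambda_t\le2^j\Lambda$, we have $\Lambda_t/M\le8\cdot4^j\Lambda/N$, and so $\omega(\Lambda_t/M)\le\sqrt8\,2^j\omega(\Lambda/N)$. Therefore

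$$
b\ge4\cdot2^j\sigma\,\omega(\Lambda/N)\frac M{\Lambda_t}\ge\sigma\,\omega(\Lambda_t/M)\frac M{\Lambda_t}=\sigma\varphi^{-1}(M/\Lambda_t).
$$

Lemma A2 and induction prove (i) for the extended list, except on an event of probability at most $\sum_t2e^{-\Lambda_t}\le4e^{-\Lambda}$.

Next we count observations. Let $\mathbf e_1$ be the first coordinate vector. By (A1) and the Lipschitz property of $\rho_\tau$,

$$
2C_1R^2\le\mathcal L(\boldsymbol\theta_0+2R\mathbf e_1)\le2R\,E|x_1|\le4R\sigma .
$$

Thus $C_1R\le2\sigma$, and $2^{T-1}<R/(c_0\Delta_N)\le2/\{c_0\omega(\Lambda/N)\}$. This forces $\omega(\Lambda/N)<1$. Hence $\Lambda<N$ and $\omega(\Lambda/N)\ge\sqrt{\Lambda/N}\ge\Lambda/N$, which gives

$$
2^{-T}N\ge2\Lambda.\tag{A7}
$$

By Chernoff's bound, a Poisson variable with mean at most $u/4$ exceeds $u$ with probability at most $e^{(e-1)u/4-u}\le e^{-u/2}$. The total number of observations read is Poisson with mean at most $N/4$. By (A7), the extension of the list is used with probability at most $e^{-\Lambda}$.

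Let $T_0=\lceil\log_2(N/n)\rceil$. If $T\le T_0$, there are at most $KT_0$ rounds. Otherwise $n\ge2^{-T}N\ge2\Lambda$, and the first $T-T_0$ stages read a Poisson number of observations with mean at most $n/4$. Except with probability $e^{-\Lambda}$, these stages stay on machine 1, and again there are at most $KT_0$ rounds.

Both batches and machines are intervals of the list. So the number of pairs consisting of a worker and a batch that it meets is at most $m+KT_0$. Each pair accounts for one returned vector, which proves (ii). The total failure probability is at most $6e^{-\Lambda}\le\alpha$. $\square$

**Proof of Corollary 1.** Extend each local sample to an infinite i.i.d. sequence. By superposition of Poisson processes, each batch is distributed as a Poisson sample of mean size $M\gamma_i$ from the mixture. The proof of (i) therefore applies unchanged. Machine $l$ reads a Poisson number of observations with mean at most $n_l/4$, so some machine runs out with probability at most $\sum_le^{-n_l/2}\le e^{-\Lambda}$. Finally, $T\le\log_2N$ by (A7). $\square$

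## Appendix B. Proof of Theorem 2

The idea is to let rare, large predictors supply all the curvature that separates the candidate parameters. The other observations supply the rest of the Hessian bound and carry no information about which candidate is true.

*Construction.* Let $D=\lfloor d/s\rfloor$. Choose $D$ disjoint blocks of $s$ coordinates, and let $\mathbf u_l$ be the indicator vector of block $l$ divided by $\sqrt s$. Complete these vectors to an orthonormal basis $\mathbf u_1,\dots,\mathbf u_d$. Let $\Pi$ be the projection onto the span of the first $D$ of them. Set

$$
p=\min\Big\{\frac\Lambda N,1\Big\},\qquad B=\frac{C_1\min\{R,\Delta_N\}}p,\qquad \delta=\frac{\bar\tau\min\{R,\Delta_N\}}{2400},
$$

and put $w=400B\delta$ and $f_1=24C_1/\sigma^2$. The candidates are $\boldsymbol\vartheta_0=\mathbf 0$ and $\boldsymbol\vartheta_l=\delta\mathbf u_l$ for $1\le l\le D$.

Let $\zeta_j$ be independent and uniform on $[-\sqrt3,\sqrt3]$. Let $\eta_j$ be independent, equal to $\pm1$ with probability $p/2$ each and to $0$ otherwise. The law $P_l$, $0\le l\le D$, is the equal mixture of three components.

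1. $\mathbf x=\frac\sigma2\sum_{j\le d}\zeta_j\mathbf u_j$. The response is independent of $\mathbf x$, with density $f_1$ on $[-\sigma\delta-\tau/f_1,-\sigma\delta]\cup[\sigma\delta,\sigma\delta+(1-\tau)/f_1]$.
2. $\mathbf x=\frac\sigma2\sum_{j>D}\zeta_j\mathbf u_j$. The response is independent of $\mathbf x$, with density $f_1$ on $[-\tau/f_1,(1-\tau)/f_1]$.
3. $\mathbf x=B\sum_{j\le D}\eta_j\mathbf u_j$ and $y=\mathbf x^{\mathrm T}\boldsymbol\vartheta_l+\epsilon$. The noise is independent of $\mathbf x$, with density $u\mapsto(\bar\tau/w)e^{-\rho_\tau(u/w)}$.

We have $|\mathbf x^{\mathrm T}\boldsymbol\vartheta_l|<\sigma\delta$ in the first component and $\mathbf x^{\mathrm T}\boldsymbol\vartheta_l=0$ in the second. In the third, $P(\epsilon\le0)=\tau$. Each component therefore satisfies (2) with parameter $\boldsymbol\vartheta_l$, and so does $P_l$.

*The moment condition.* In the first two components, $Ex_j^2\le\sigma^2/4$. As $\varphi(u)\le u+u^2$, assumption (B2) holds for them. For the third, note that $B\le\sigma\sqrt s\,\varphi^{-1}(1/p)$. This follows from the definition of $\Delta_N$ if $\Lambda\le N$, and from $C_1R\le\sigma$ otherwise. Hence $E\varphi(|x_j|/\sigma)\le p\,\varphi(B/(\sigma\sqrt s))\le1$.

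*The Hessian condition.* Fix $l$ and $\|\mathbf v\|\le2R$. Put $\boldsymbol\theta=\boldsymbol\vartheta_l+\mathbf v$, so that $\|\boldsymbol\theta\|\le3R$. We have $H(\mathbf v)=(H_1+H_2+H_3)/3$, where $H_i$ is the Hessian of component $i$.

In the first two components, $E(\mathbf x^{\mathrm T}\mathbf a)^4\le3\{E(\mathbf x^{\mathrm T}\mathbf a)^2\}^2$ for every $\mathbf a$. By the Cauchy–Schwarz inequality, an event of probability at most $1/12$ contributes at most half of $E(\mathbf x^{\mathrm T}\mathbf a)^2$. In both components, Chebyshev's inequality gives

$$
P(|\mathbf x^{\mathrm T}\boldsymbol\theta|>\bar\tau/f_1)\le\Big(\frac{36C_1R}{\bar\tau\sigma}\Big)^2\le\frac1{25}.
$$

Since $f_1\sigma^2/4=6C_1$, it follows that

$$
3C_1(\mathbf I-\Pi)\preceq H_2\preceq6C_1(\mathbf I-\Pi).
$$

In the first component, $\mathbf x^{\mathrm T}\boldsymbol\theta$ is a sum of independent uniform variables, so it is log-concave. A log-concave density on the line with mean zero and variance one is bounded by one ([25], Lemma 5.5). Hence $P(|\mathbf x^{\mathrm T}\boldsymbol\theta|<\sigma\delta)\le4\delta/\|\boldsymbol\theta\|$, which is at most $1/24$ when $\|\boldsymbol\theta\|\ge96\delta$. Therefore

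$$
H_1\preceq6C_1\mathbf I,\qquad\text{and}\qquad H_1\succeq3C_1\mathbf I\ \text{ if }\|\boldsymbol\theta\|\ge96\delta .
$$

In the third component, $E(\mathbf x^{\mathrm T}\mathbf a)^2=pB^2\|\Pi\mathbf a\|^2$ and $E(\mathbf x^{\mathrm T}\mathbf a)^4\le4pB^4\|\Pi\mathbf a\|^4$. Thus

$$
E\big[|\mathbf x^{\mathrm T}\mathbf v|(\mathbf x^{\mathrm T}\mathbf a)^2\big]\le2pB^3\|\mathbf v\|\,\|\Pi\mathbf a\|^2 .
$$

The noise density at $u$ lies between $(\bar\tau/w)(1-|u|/w)$ and $\bar\tau/w$, and $\bar\tau pB^2/w=6C_1$. This gives

$$
6C_1\Big(1-\frac{\|\mathbf v\|}{200\delta}\Big)\Pi\preceq H_3\preceq6C_1\Pi .
$$

If $\|\boldsymbol\theta\|\ge96\delta$, then $H(\mathbf v)\succeq H_1/3\succeq C_1\mathbf I$. Otherwise $\|\mathbf v\|\le97\delta$, and $H(\mathbf v)\succeq(H_2+H_3)/3\succeq C_1\mathbf I$. In both cases $H(\mathbf v)\preceq4C_1\mathbf I$. So every $P_l$ belongs to $\mathcal P$.

*Testing.* We may reveal to the estimator the component of each observation. For $l\ge1$, let $Z$ be the likelihood ratio of $P_l$ to $P_0$ for one labeled observation. It equals one unless the component is the third and $\eta_l\ne0$. That event has probability $p/3$, and on it $|\log Z|\le B\delta/w=1/400$. Thus $E_0Z^2=1+E_0(Z-1)^2\le1+p/100$. The likelihood ratio of the whole sample therefore has second moment at most

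$$
e^{Np/100}\le e^{\Lambda/100}\le(16D/\alpha)^{1/100}.
$$

The events $\mathcal A_l=\{\|\widehat{\boldsymbol\theta}-\boldsymbol\vartheta_l\|<\delta/2\}$, $0\le l\le D$, are disjoint. Suppose that $P_l(\mathcal A_l)>1-\alpha$ for every $l$. Then $P_0(\mathcal A_l)<\alpha/D$ for some $l\ge1$. The Cauchy–Schwarz inequality and $D/\alpha\ge4$ give

$$
\frac9{16}\le P_l(\mathcal A_l)^2\le\frac\alpha D\Big(\frac{16D}\alpha\Big)^{1/100}\le\frac{64^{1/100}}4<\frac9{16},
$$

a contradiction. Hence $P_l(\|\widehat{\boldsymbol\theta}-\boldsymbol\vartheta_l\|\ge\delta/2)\ge\alpha$ for some $l$. $\square$

## References

1. Koenker, R.; Bassett, G. Regression quantiles. *Econometrica* **1978**, *46*, 33–50.
2. Jain, P.; Tewari, A.; Kar, P. On iterative hard thresholding methods for high-dimensional M-estimation. *Adv. Neural Inf. Process. Syst.* **2014**, *27*.
3. Wang, Y.; Lu, W.; Lian, H. Best subset selection for high-dimensional non-smooth models using iterative hard thresholding. *Inf. Sci.* **2023**, *625*, 36–48.
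4. Zhao, Z.; Lian, H. Distributed estimation for $\ell_0$-constrained quantile regression using iterative hard thresholding. *Mathematics* **2025**, *13*, 669.
5. Jordan, M.I.; Lee, J.D.; Yang, Y. Communication-efficient distributed statistical inference. *J. Am. Stat. Assoc.* **2019**, *114*, 668–681.
6. Chen, X.; Liu, W.; Mao, X.; Yang, Z. Distributed high-dimensional regression under a quantile loss function. *J. Mach. Learn. Res.* **2020**, *21*; arXiv:1906.05741.
7. Tan, K.M.; Battey, H.; Zhou, W.-X. Communication-constrained distributed quantile regression with optimal statistical guarantees. *J. Mach. Learn. Res.* **2022**, *23*; arXiv:2110.13113.
8. Wang, C.; Shen, Z. Distributed high-dimensional quantile regression: Estimation efficiency and support recovery. *arXiv* **2024**, arXiv:2405.07552.
9. Chang, J.; Jiang, Y.; Yang, L.; Zhou, W.-X. Communication-efficient distributed quantile regression via signed voting. *arXiv* **2026**, arXiv:2611.40929.
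10. Yang, C.; Shi, J.; Zhu, Z. Decentralized sparse quantile regression. *arXiv* **2026**, arXiv:2611.04612.
11. Shen, Y.; Li, J.; Cai, J.-F.; Xia, D. Computationally efficient and statistically optimal robust high-dimensional linear regression. *arXiv* **2023**, arXiv:2305.06199.
12. Liu, L.; Li, T.; Caramanis, C. High dimensional robust M-estimation: Arbitrary corruption and heavy tails. *arXiv* **2019**, arXiv:1901.08237.
13. Merad, I.; Gaïffas, S. Robust methods for high-dimensional linear learning. *arXiv* **2022**, arXiv:2208.05447.
14. Zhou, K.; Zhang, X.; Zhang, W.; Wang, D. Two-stage robust sparse gradient methods for regression under heavy-tailed designs. *arXiv* **2026**, arXiv:2601.05669.
15. Xu, L.; Yao, F.; Yao, Q.; Zhang, H. Non-asymptotic guarantees for robust statistical learning under infinite variance assumption. *arXiv* **2022**, arXiv:2201.03182.
16. Devroye, L.; Lerasle, M.; Lugosi, G.; Oliveira, R.I. Sub-Gaussian mean estimators. *Ann. Stat.* **2016**, *44*, 2695–2725.
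17. Sun, Q.; Zhou, W.-X.; Fan, J. Adaptive Huber regression. *J. Am. Stat. Assoc.* **2020**, *115*, 254–265.
18. Agarwal, A.; Negahban, S.; Wainwright, M.J. Stochastic optimization and sparse statistical recovery: Optimal algorithms for high dimensions. *Adv. Neural Inf. Process. Syst.* **2012**, *25*.
19. Juditsky, A.; Kulunchakov, A.; Tsyntseus, H. Sparse recovery by reduced variance stochastic approximation. *Inf. Inference* **2023**, *12*, 851–896.
20. Ilandarideva, S.; Juditsky, A.; Lan, G.; Li, T. Accelerated stochastic approximation with state-dependent noise. *arXiv* **2023**, arXiv:2307.01497.
21. Lan, G. An optimal method for stochastic composite optimization. *Math. Program.* **2012**, *133*, 365–397.
22. Kivinen, J.; Warmuth, M.K. Exponentiated gradient versus gradient descent for linear predictors. *Inf. Comput.* **1997**, *132*, 1–63.
23. Catoni, O. Challenging the empirical mean and empirical variance: A deviation study. *Ann. Inst. Henri Poincaré Probab. Stat.* **2012**, *48*, 1148–1185.
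24. Cai, T.T.; Zhang, A. Sparse representation of a polytope and recovery of sparse signals and low-rank matrices. *IEEE Trans. Inf. Theory* **2014**, *60*, 122–132.
25. Lovász, L.; Vempala, S. The geometry of logconcave functions and sampling algorithms. *Random Struct. Algorithms* **2007**, *30*, 307–358.
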